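# The Gradual "Hot Start" in Linear Programming: Halving the Gap with Õ(√κ) Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We introduce a condition function κ(g) for a dual pair of Linear Programming (LP) problems in standard form, with m equations and n variables. It measures how close a simplex tableau, scaled by a feasible pair with duality gap at most g, is to a matrix of low rank. It never exceeds min{m, n−m}, and for nondegenerate problems it tends to zero with g.

We give a randomized primal-dual Newton method that starts from a strictly feasible pair. After a one-time cost, governed by the same measure taken at the starting pair, it halves the gap g by solving Õ(√(1+κ(g))) linear systems in exact arithmetic. The method needs an upper bound on the measure at the start. It needs no nondegeneracy and no knowledge of κ(g).

Up to logarithmic factors, this contains both the √rank bound of Lee and Sidford for standard form and the "hot start" estimate of Polyak, and it covers the range between them. For nondegenerate problems and starts that dominate a fixed fraction of the solution, the optimal basis is found with a number of systems that grows as the square root of a scale-invariant condition number, and only polylogarithmically with the dimension. A matrix game with payoffs in [−1,1] and factorization norm at most Γ ≥ 1 is solved to accuracy ε with Õ(√(Γ/ε)) systems.

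**Keywords:** hot start, condition number, weighted barrier, factorization norm, Newton complexity

## 1. Introduction

A classical path-following method needs O(√n) Newton steps to halve the duality gap [1]. Polyak [2] found that for a nondegenerate LP the Modified Barrier method eventually needs only O(ln n) steps. He called this moment the "hot start" and located it by a condition number built from the optimal tableau and the optimal solution. Until that moment, his estimate charges the full √n for every halving.

Later work improved the two ends separately. At the final end there are finite termination [3], quadratic convergence [4], and warm starts after sufficiently small changes of the data [5]. At the other end, Lee and Sidford [6], building on Vaidya's volumetric barrier [7], replaced √n by the square root of the rank. Layered-step methods [8], [9] jump over straight parts of the central path, but their bounds for the remaining parts are polynomial in n.

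In this paper we bound the cost of every halving by one quantity, the condition function κ(g). From a strictly feasible pair, and after a one-time cost that depends on this pair, Õ(√(1+κ(g))) linear systems suffice to halve the gap g (Theorem 1). In this bound the "hot start" arrives gradually, as κ(g) falls from at most the rank to a constant. The method computes 1+κ(g) to within a constant factor after a short transient, so the progress can be observed.

Three consequences follow. For nondegenerate problems, the condition number in Polyak's estimate is replaced by a weighted sum over all singular values of a condition matrix (Theorem 2). For nondegenerate totally unimodular problems with integer data, a start with gap g that dominates a fixed fraction of the solution leads to the optimum with Õ(√(1+g)) systems (Theorem 3). Matrix games with bounded entries and bounded factorization norm are solved with Õ(ε^(−1/2)) systems (Theorem 4). For general games the known bounds are Õ(ε^(−1)) [10] and Õ(ε^(−2/3)) [11]. Those count matrix-vector products, which are cheaper than linear systems.

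The main new tool is a family of weights that treats the primal and dual variables symmetrically. The weights are leverage scores averaged over a range of scalings with the Cauchy density. This average makes the underlying potential concave, and it keeps half of the variables stable throughout a Kullback–Leibler ball around a weighted center.

Several ideas are borrowed. Weighting by leverage scores, with a small damping exponent, comes from [6], [7] and, in primal-dual form, from [12]. Partitions of the variables and singular values of scaled tableaus appear in [9]. Random estimates of leverage scores and of their changes come from [13] and [14]. The use of the Kullback–Leibler distance resembles the analysis of multiplicative algorithms for optimal design [15]. For the factorization norm and its link with determinants, see [16].

## 2. Condition Function of the Dual Pair LP

Let A be an m×n matrix of rank m, with 1 ≤ m < n. We consider the pair

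$$\min\{\langle p,x\rangle \mid Ax=q,\ x\ge0\},\qquad \max\{\langle q,v\rangle \mid u=p-A^Tv\ge0\}. \tag{1}$$

A feasible pair (x,u) has gap ⟨x,u⟩. It is *strictly feasible* if x > 0 and u > 0. Any two feasible pairs satisfy

$$\langle x-\bar x,\,u-\bar u\rangle=0. \tag{2}$$

Operations on vectors are componentwise, and X, U, Y, D, W are the diagonal matrices of x, u, y, d, w. The letter C denotes absolute constants. A *linear system* is a system with one right-hand side and a matrix AΘAᵀ, where Θ is positive diagonal. Arithmetic is exact.

The *factorization norm* γ₂(E) is the least value of max‖aᵢ‖₂·max‖bⱼ‖₂ over all representations Eᵢⱼ = ⟨aᵢ,bⱼ⟩. We use three immediate properties.

- It is at most the largest Euclidean norm of a column, and hence at most the largest singular value.
- Multiplying the rows, or the columns, by numbers in [0,t] multiplies it by at most t.
- For nonnegative diagonal D₁, D₂, the sum of the singular values of D₁^(1/2)ED₂^(1/2) is at most γ₂(E)(tr D₁·tr D₂)^(1/2).

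A *splitting* for a feasible pair (x,u) consists of a basis B, with complement N, and matrices R, E such that

$$A_B^{-1}A_N=R+X_BEU_N. \tag{3}$$

The basis need not be feasible. The *value* of the splitting at level g is rank R + g·γ₂(E).

Let κ(x,u) be the infimum of the values at level ⟨x,u⟩ of the splittings for (x,u). The *condition function* κ(g) is the infimum of the values at level g of the splittings for all feasible pairs with gap at most g. Both quantities are invariant under scaling of the rows and columns of the problem. Clearly

$$\kappa(\langle x,u\rangle)\le\kappa(x,u)\le\min\{m,n-m\},\qquad \kappa(tg)\le t\,\kappa(g)\quad(t\ge1). \tag{4}$$

For positive vectors we write

$$K(a,b)=\sum_i\Big(a_i\ln\frac{a_i}{b_i}-a_i+b_i\Big),\qquad H(a,b)=\|\sqrt a-\sqrt b\|_2,\qquad |h|_a^2=\sum_i a_ih_i^2 .$$

We put φ(t) = t−1−ln t and ψ(t) = max{t−1, −ln t}. Then K(a,b) = ⟨a, φ(b/a)⟩ ≥ H(a,b)². Also

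$$|h|_b\le|h|_a+\|h\|_\infty H(a,b),\qquad |\ln(b/a)|_a\le(2+\|\ln(b/a)\|_\infty)\,H(a,b). \tag{5}$$

## 3. The Weights

Fix a set J ⊂ {1,…,n}, which need not be a basis. Put (yᵢ,zᵢ) = (xᵢ,uᵢ) for i ∈ J and (yᵢ,zᵢ) = (uᵢ,xᵢ) for i ∉ J. We call (Δy,Δz) a *direction* if AΔx = 0 and Δu lies in the range of Aᵀ.

For d > 0 let Θᵢᵢ = 1/dᵢ on J and Θᵢᵢ = dᵢ outside J. Thus d = z/y corresponds to Θ = XU⁻¹. Let P be the orthogonal projector onto the range of Θ^(1/2)Aᵀ. Let Π = Π(d) take its i-th row Πᵢ from I−P if i ∈ J, and from P otherwise. Then (Δy,Δz) is a direction if and only if

$$\sqrt d\,\Delta y=\Pi\big(\sqrt d\,\Delta y+\Delta z/\sqrt d\big). \tag{6}$$

The matrix I−2Π is orthogonal, since it is 2P−I with the signs of some rows changed. So Π has orthonormal complex eigenvectors fₐ, with eigenvalues

$$\lambda_a=\frac{\mathrm i\sigma_a}{1+\mathrm i\sigma_a},\qquad \sigma_a\in\mathbb R\cup\{\infty\}.$$

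By (6), fₐ gives a complex direction with √d Δy = λₐfₐ and Δz/√d = (1−λₐ)fₐ. Rescaling this direction shows that Π(td) has the same eigenvectors, with σₐ replaced by tσₐ.

Let τᵢ(d) = Πᵢᵢ. We define the *weights* and their sum by

$$\rho_i(d)=\frac2\pi\int_0^\infty\frac{\tau_i(td)}{1+t^2}\,dt=\sum_a|f_{ai}|^2\frac{|\sigma_a|}{1+|\sigma_a|},\qquad \mathcal D_J(d)=\sum_i\rho_i(d). \tag{7}$$

Note that 𝒟_J(td) ≤ t𝒟_J(d) for t ≥ 1.

If J = B is a basis and T = A_B⁻¹A_N, then Δx_B = −TΔx_N and Δu_N = TᵀΔu_B. In this case the nonzero |σₐ| are the singular values of D_B^(1/2)TD_N^(1/2), each taken twice.

**Assertion 1.** Let M be the Jacobian of ρ with respect to ln d. Then:

1) ‖Πᵢ‖₂² = τᵢ ≤ √2 ρᵢ and |Πᵢⱼ| ≤ (2ρᵢρⱼ)^(1/2);

2) M is symmetric and diagonally dominant, Σⱼ|Mᵢⱼ| ≤ 2ρᵢ, and 0 ⪯ M ⪯ diag ρ;

3) if the matrices Π for two choices of (J,Θ) differ by a matrix of rank r, then the two sums 𝒟 differ by at most r.

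**Proof.** 1) The equality holds because P and I−P are projectors. The inequalities follow from |λₐ| ≤ √2|σₐ|/(1+|σₐ|) and the Cauchy–Schwarz inequality.

2) The standard formula ∂Pᵢᵢ/∂ln Θⱼⱼ = Pᵢᵢδᵢⱼ − Pᵢⱼ² gives

$$\partial\tau_i/\partial\ln d_j=\tau_i\delta_{ij}-\Pi_{ij}\Pi_{ji}. \tag{8}$$

This matrix is symmetric. Its diagonal entry τᵢ(1−τᵢ) equals the sum of the absolute values of the other entries of row i. Integration gives all the claims except M ⪯ diag ρ.

For real h, formula (8) gives

$$\langle h,(\operatorname{diag}\rho-M)h\rangle=\sum_{a,b}\big|f_a^*(\operatorname{diag}h)f_b\big|^2\int_{-\infty}^{\infty}\operatorname{Re}\big[\lambda_a(t)\lambda_b(t)\big]\frac{dt}{\pi(1+t^2)},$$

where λₐ(t) = itσₐ/(1+itσₐ). If σₐ and σ_b are finite and have opposite signs, the real part is nonnegative for every t. Otherwise the product is bounded and analytic in a half-plane. The integral is then a Poisson integral and equals |σₐ||σ_b|/((1+|σₐ|)(1+|σ_b|)) ≥ 0.

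3) The sum 𝒟 is obtained by applying an increasing function from [0,1] to [0,1] to the singular values |λₐ| of Π and adding. The claim follows from interlacing. ∎

By part 2), 𝒟_J is nondecreasing in every dᵢ. Also, there is a potential F with ∂F/∂ln dᵢ = ρᵢ, and F is *convex in ln d and concave in d*. The next assertion uses only these two properties of F and the bounds on the row sums.

**Assertion 2.** 1) Let c > 0 be a vector and μ ≥ 0 a number. Put ω = c+μρ(d) and ω\* = c+μρ(d\*). If d/d\* = s′s″ with positive s′ and s″, then

$$K(\omega^*,\omega)\le\langle\omega^*,\phi(s')\rangle+\langle\omega-\omega^*,\ln s''\rangle. \tag{9}$$

2) For all d, d′ > 0,

$$\max\big\{\|\rho(d')-\rho(d)\|_1,\ \|\tau(d')-\tau(d)\|_1\big\}\le6\,\langle\rho(d),\psi(d'/d)\rangle. \tag{10}$$

**Proof.** 1) The function Φ = μF+⟨c, ln d⟩ is also convex in ln d and concave in d. Bound Φ(dω\*/ω) from above by concavity at d, and from below by convexity at d\*. This gives

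$$K(\omega^*,\omega)\le\Phi(d)-\Phi(d^*)-\langle\omega^*,\ln(s's'')\rangle .$$

Concavity gives Φ(d\*s′) − Φ(d\*) ≤ ⟨ω\*, s′−1⟩. Convexity gives Φ(d) − Φ(d\*s′) ≤ ⟨ω, ln s″⟩. Together these yield (9).

2) Move monotonically from d up to d″ = max{d,d′}, and then down to d′. By Assertion 1 and (8), the ℓ₁ speeds of ρ and τ are at most 3|Ḟ|. So both differences are at most

$$6[F(d'')-F(d)]+3[F(d)-F(d')].$$

With s = d′/d, the first bracket is at most ⟨ρ(d), (s−1)₊⟩ and the second is at most −⟨ρ(d), ln s⟩. ∎

We now relate the weights to splittings. For y > 0 let

$$\iota_J(y,g)=\sup\Big\{\mathcal D_J(w/y^2)\ \Big|\ w>0,\ \sum_i w_i\le g\Big\}.$$

**Assertion 3.** Let B be a basis and T = A_B⁻¹A_N.

1) If T = R+Y_BEY_N with y ≥ 0, then 𝒟_B(d) ≤ 2 rank R + γ₂(E)⟨d,y²⟩.

2) For any y > 0 and g > 0 there is such a decomposition with rank R + gγ₂(E) ≤ 3ι_B(y,g)+2.

3) Let (x,u) be strictly feasible with gap g, and write ι_J = ι_J(y,g). Then κ(x,u) ≤ C(1+ι_J) for every J. If τᵢ(z/y) ≤ 2/3 for all i, then ι_J ≤ Cκ(x,u).

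**Proof.** 1) Use interlacing for the term R and the third property of γ₂ for the other term.

2) By Brouwer's theorem there is w > 0 with Σwᵢ = g and w = μ(ρ(d)+1/n). Here d = w/y² and μ = g/(1+𝒟_B(d)).

Split the singular value decomposition of D_B^(1/2)TD_N^(1/2) at the value 1. The large part has rank at most 𝒟_B(d). The small part Z has entries ⟨aᵢ,bⱼ⟩, where each singular vector is multiplied by the square root of its singular value. By (7), ‖aᵢ‖₂² ≤ 2ρᵢ ≤ 2wᵢ/μ, and likewise for bⱼ.

Hence E = W_B^(−1/2)ZW_N^(−1/2) has γ₂(E) ≤ 2/μ, and T − Y_BEY_N has rank at most 𝒟_B(d).

3) Changing r diagonal entries of Θ changes P by a matrix of rank at most 2r. So Assertion 1 gives |ι_J − ι_B| ≤ 3|J△B|.

By the Cauchy–Binet formula, Pᵢᵢ is the probability that i belongs to a random basis. The expected distance of this basis from J is Στᵢ(z/y) ≤ √2 ι_J. So some basis has |J△B| ≤ √2 ι_J, and part 2) gives the first claim.

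For the second claim, take any splitting for (x,u), with basis B. The number τᵢ defined by B is at least 1/3 for every i ∈ J△B. Hence |J△B| ≤ 5ι_B. By part 1), ι_B is at most twice the value of the splitting. ∎

## 4. Centers and Their Newton Area

From now on ℓ ≥ ℓ₀+3 ln n. The absolute constant ℓ₀ is chosen after all the constants C. We put

$$\alpha=\ell^{-2},\qquad \delta=\ell^{-3},\qquad \beta=\ell^{-5}.$$

Fix J and a number ĝ > 0. To a strictly feasible pair we attach

$$w=xu,\qquad d=(z/y)(w/\hat g)^{-\alpha}=\hat g^{\alpha}w^{1-\alpha}/y^2 .$$

If strictly feasible pairs exist, the map from them to w is a diffeomorphism onto the positive orthant [17]. We call a vector w *moderate* if ‖ln(w/ĝ)‖∞ ≤ 10ℓ. In that case d = χz/y with χ = 1+O(1/ℓ).

A *center* for (c,μ) is a strictly feasible pair with w = c+μρ(d). Its quantities carry a star.

At any strictly feasible pair we put ω = c+μρ(d). The *Newton step* adds the direction defined by

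$$\Delta y/y+\Delta z/z=h,\qquad h=\beta\ln(\omega/w). \tag{11}$$

This is the usual primal-dual step, and it costs one linear system. Quantities after the step carry a plus.

**Assertion 4.** Let w\*, w and ω be moderate, and let K₀ = K(w\*,w) ≤ δ²μ. Then:

1) ‖ln(y/y\*)‖∞ ≤ Cδ and ⟨w\*, φ(z/z\*)⟩ ≤ K₀;

2) the Newton step keeps the pair strictly feasible, and

$$K(w^*,w^+)\le(1-\alpha\beta/2)K_0,\qquad \ln w^+\ge(1-\beta)\ln w+\beta\ln\omega-\beta/2;$$

3) the vector ϑ = ln(d⁺/d) satisfies ‖ϑ‖∞ ≤ 1 and Σρᵢ(d)ϑᵢ² ≤ 1.

**Proof.** 1) By (2),

$$K_0=\langle w^*,\ \phi(y/y^*)+\phi(z/z^*)\rangle .$$

Let I be the set of indices at which y/y\* or z/z\* lies outside [1/2,2]. Then

$$\sum_{j\in I}w_j^*(1+y_j/y_j^*+z_j/z_j^*)\le CK_0 .$$

Take any direction and put ν = |Δy|/y\* + |Δz|/z\*. Apply (6) with d\*. Bound the part of row i outside I by the row norm in Assertion 1, and the part in I by the entrywise estimate. Since ρ(d\*) ≤ w\*/μ, we get

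$$\|\Delta y/y^*\|_\infty\le C\Big(\frac1\mu\sum_{j\notin I}w_j^*\nu_j^2\Big)^{1/2}+\frac C\mu\sum_{j\in I}w_j^*\nu_j. \tag{12}$$

For the direction (y−y\*, z−z\*) both sums are at most CK₀. This proves 1).

2) Let b = ln(y/y\*), so that the squared w\*-norm of b is at most 3K₀. We have d/d\* = (w/w\*)^(1−α)·exp(−2b). Also φ(t^(1−α)) ≤ (1−α)φ(t). Hence (9) gives

$$K(w^*,\omega)\le(1-\alpha)K_0-2\langle\omega-w^*,b\rangle. \tag{13}$$

With H₁ = H(w\*,ω) we have

$$\langle|\omega-w^*|,|b|\rangle\le2H_1|b|_{w^*}+C\delta H_1^2 .$$

So (13) implies H₁ ≤ C√K₀. It follows that the squared norms of b with the weights ω, w and w\* differ by at most CδK₀.

Identity (2) and Young's inequality for the exponential now give

$$\langle w-w^*,b\rangle=\langle w,\phi(e^{-b})\rangle+\langle w^*,\phi(e^{b})\rangle\ge|b|_{w^*}^2-C\delta K_0,$$

$$2\langle w-\omega,b\rangle\le K(w,\omega)+\langle\omega,\phi(e^{2b})\rangle\le K(w,\omega)+2|b|_{w^*}^2+C\delta K_0 .$$

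Substituting these into (13), we obtain

$$\langle w-w^*,\ln(\omega/w)\rangle=K(w^*,\omega)-K_0-K(w,\omega)\le-(\alpha-C\delta)K_0. \tag{14}$$

Put a′ = Δy/y and a″ = Δz/z in (11). These vectors are orthogonal in the w-norm. By (5),

$$|a'|_w^2+|a''|_w^2=|h|_w^2\le C\beta^2\ell^2K_0,\qquad \|h\|_\infty\le C\beta\ell .$$

Apply (12) to the Newton direction. Outside I the vectors w and w\* are comparable, and on I we use |a″| ≤ |h|+|a′|. We get

$$\|a'\|_\infty\le C|h|_w/\sqrt\mu+C\delta^2\big(\|h\|_\infty+\|a'\|_\infty\big).$$

Hence ‖a′‖∞+‖a″‖∞ ≤ Cβℓ. This gives strict feasibility. It also gives the bound for ln w⁺, because w⁺ = w(1+a′)(1+a″).

Finally, Σwᵢ⁺ = Σwᵢ+⟨w,h⟩. Therefore, by (5) and (14),

$$K(w^*,w^+)-K_0\le\langle w-w^*,h\rangle+|a'|_{w^*}^2+|a''|_{w^*}^2\le-\beta(\alpha-C\delta-C\beta\ell^2)K_0 .$$

3) We have |ϑ| ≤ 2(|a′|+|a″|). So (5) gives μΣρᵢϑᵢ² ≤ Σωᵢϑᵢ² ≤ CK₀ ≤ μ. ∎

**Assertion 5.** Let c(t) > 0 and μ(t) ≥ 0 depend smoothly on t ∈ [0,1]. A center for t = 0 extends to a smooth path of centers. Put h = ẇ\*/w\* and ε = (ċ+μ̇ρ(d\*))/w\*. Then h depends linearly on ε, and

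$$\alpha|h|_{w^*}^2+\tfrac12|\varepsilon|_{w^*}^2\le(1+\alpha)\langle w^*,\varepsilon h\rangle. \tag{15}$$

In particular, the w\*-norm of h is at most 2/α times that of ε. If w\* and a fixed vector w are moderate, then

$$\frac d{dt}\sqrt{K(w^*,w)}\le C\ell^3|\varepsilon|_{w^*}. \tag{16}$$

**Proof.** We use the inner product with weights w\*. Let b = ẏ\*/y\*, so that ⟨h,b⟩ = |b|². Differentiating the equation of a center gives

$$h-\varepsilon=\mathcal Jf,\qquad f=(1-\alpha)h-2b,\qquad \mathcal J=\mu (W^*)^{-1}M .$$

By Assertion 1, the operator 𝒥 is self-adjoint with spectrum in [0,1]. Hence |h−ε|² ≤ ⟨h−ε, f⟩. Expanding this and using 2⟨ε,b⟩−2|b|² ≤ |ε|²/2 gives (15).

Thus the linearized equation is nonsingular. Since c ≤ w\* ≤ c+μ, the implicit function theorem continues the center over all of [0,1].

The derivative of K(w\*,w) is ⟨h, ln(w\*/w)⟩. Together with (5), this gives (16). ∎

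## 5. Estimating the Weights

Independent random estimates of ρ would be too noisy for Assertion 4. Instead we maintain an upper estimate whose excess changes slowly. The excess then becomes part of the vector c.

**Assertion 6.** Let 1 ≤ k ≤ n and f₀ = (1+k/ℓ)/n. Suppose that at most exp(2ℓ) vectors d⁰, d¹, … arrive one at a time, each possibly depending on the earlier estimates. Suppose also that consecutive vectors satisfy statement 3) of Assertion 4.

With ℓ^C linear systems per vector, one can compute estimates ρ̃ᵗ = ρ(dᵗ)+ξᵗ such that, with probability at least 1−exp(−2ℓ),

$$\xi^t\ge f_0,\qquad \xi^0\le4f_0+\rho(d^0)/\ell,\qquad H(\xi^{t+1},\xi^t)\le\ell^{-17}. \tag{17}$$

**Proof.** Substitute t = exp(s) in (7). The integrand becomes τᵢ(exp(s)d)/(π cosh s). It is analytic and bounded by C·exp(−|Re s|) in the strip |Im s| ≤ π/4. The trapezoidal rule with step θ therefore has error O(exp(−π²/(2θ))) [18, Theorem 5.1].

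After truncation we have O(ℓ²) nodes tⱼ and coefficients aⱼ > 0 for which ρ̄ = Σaⱼτ(tⱼd) differs from ρ by at most exp(−10ℓ) in each component. Write ρ̄ᵢ = ‖rᵢ‖₂², where rᵢ is the concatenation of the rows √aⱼ Πᵢ(tⱼd).

Let ln d move with velocity ϑ. Then Ṗ = ((I−P)ZP+PZ(I−P))/2, where Z is the diagonal velocity of ln Θ. So the squared Frobenius norm of the velocity of Π is half the quadratic form (8) at ϑ, which is at most Στᵢϑᵢ². By (8), each τᵢ changes by a factor of at most exp(2) between consecutive vectors. Hence

$$\sum_i\|r_i^+-r_i\|_2^2\le C. \tag{18}$$

Let ε = ℓ⁻³⁵. A normalized Gaussian matrix S with Cℓ/ε² rows satisfies

$$|\langle Sa,Sb\rangle-\langle a,b\rangle|\le\varepsilon\|a\|_2\|b\|_2$$

with probability at least 1−exp(−10ℓ), for any fixed a and b [19]. All the vectors Srᵢ can be computed with ℓ^C linear systems.

Start with ρ̃ᵢ = 2f₀+(1+3ε)‖Srᵢ‖₂². At each later point draw a new S, put a = rᵢ⁺−rᵢ and b = rᵢ⁺+rᵢ, and set

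$$\tilde\rho_i^+=\tilde\rho_i+\langle Sa,Sb\rangle+3\varepsilon\|Sa\|_2\|Sb\|_2 .$$

We have ⟨a,b⟩ = ρ̄ᵢ⁺−ρ̄ᵢ. So ξ̄ᵢ = ρ̃ᵢ−ρ̄ᵢ increases by an amount between ε‖a‖₂‖b‖₂ and 5ε‖a‖₂‖b‖₂. By induction, ξ̄ ≥ 2f₀+ερ̄.

Since ‖b‖₂² ≤ 2(ρ̄ᵢ⁺+ρ̄ᵢ), the square of the change in √ξ̄ᵢ is at most 50ε‖a‖₂². Now (18), the quadrature bound and a union bound give (17). ∎

## 6. Primal-Dual Newton Method

The method works in stages. A stage receives a strictly feasible pair, whose quantities carry a hat, with gap ĝ. It also receives a number k. The absolute constant C₁ ≥ 1 is fixed in the proof below.

0. Estimate the diagonal of P for Θ = X̂Û⁻¹ to within 1/6, using a Gaussian matrix as in Section 5. Let J be the set of indices whose estimate is at least 1/2. Set θ := 1, μ := exp(−5ℓ)ĝ and η := ℓ⁻¹⁴/√k. Compute the first estimate ρ̃ and enter the first phase.

1. Make the Newton step (11) with ω = θŵ+μρ̃.

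2. Update ρ̃ by Assertion 6.

3. In the first phase, multiply μ by exp(η). If the gap is at least 2ĝ, enter the second phase. Go to 1.

4. In the second phase, replace step 3 by the following. Multiply θ and μ by exp(−η). If the gap g exceeds ĝ/2, go to 1. Otherwise return the current pair and k′ = min{n, C₁g/μ}.

In the analysis we follow the center for c = θŵ+μξ. It starts at the input pair for μ = 0. Between iterations we interpolate ln θ, ln μ and √ξ linearly. We write g\* for the gap of the center and put

$$\Omega=\sum_i\big(\rho_i(d^*)+\xi_i\big).$$

Let μ₁ and Ω₁ be the values of μ and Ω at the end of the first phase.

**Assertion 7.** Suppose that 1+κ(x̂,û) ≤ k ≤ n and ŵ ≥ exp(−ℓ)ĝ. With probability at least 1−exp(−ℓ), the stage ends after at most 6ℓ¹⁵√k Newton steps. Its output satisfies

$$\hat g/3\le g\le\hat g/2,\qquad w\ge e^{-\ell}g,\qquad 1+\kappa(x,u)\le k',\qquad g/\mu\le C\Omega_1\le Ck .$$

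**Proof.** Assume that all the random estimates succeed. The choice of J gives τᵢ ≤ 2/3 at the input. So ι_J(ŷ,ĝ) ≤ Ck by Assertion 3. By (17), during the first 6ℓ/η iterations,

$$1+k/\ell\le\sum_i\xi_i\le C(1+k/\ell). \tag{19}$$

In particular g\* ≥ μ. We prove by induction that

$$K(w^*,w)\le\delta^2\mu,\qquad w\ge\mu/(en),\qquad g^*\le3\hat g. \tag{20}$$

We will also see that μ ≥ exp(−5ℓ−7)ĝ, so that w\*, w and ω stay moderate.

Initially, raise μ linearly from 0 to its value in step 0. Along this path the squared w\*-norm of ε is at most Cn²exp(−4ℓ) times that value. So (16) gives (20).

*The first phase.* Here w\* = ŵ+μ(ρ+ξ). Identity (2) gives

$$\mu\,\langle\rho+\xi,\ 1-\hat y/y^*\rangle=\langle\hat w,\ y^*/\hat y+\hat y/y^*-2\rangle\ge0 .$$

Hence ⟨ρ, ŷ/y\*⟩ ≤ Ω. Put d′ = d\*·min{1, 24y\*/ŷ}².

By (10), 𝒟_J(d\*) ≤ 𝒟_J(d′)+Ω/2. As long as g\* ≤ 3ĝ, we have ⟨d′,ŷ²⟩ ≤ Cĝ, and so 𝒟_J(d′) ≤ Ck. With (19) this gives Ω ≤ Ck.

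During one iteration, therefore,

$$|\varepsilon|_{w^*}\le\eta\sqrt{\mu\Omega}+2\ell^{-17}\sqrt\mu\le C\ell^{-14}\sqrt\mu. \tag{21}$$

The Newton step leaves √(K/μ) at most δ−ℓ⁻¹⁰/4. By (16), the movement of the center and of μ adds at most Cℓ⁻¹¹. This preserves the first inequality in (20). The second is preserved by Assertion 4, because ω ≥ μ/n and η < β/2.

The actual gap is (1+O(δ))g\*. By Assertion 5, g\* changes by a factor 1+O(δ) in one iteration. Since g\* = ĝ+μΩ ≥ ĝ+μ, the phase ends within (5ℓ+1)/η iterations. At its end

$$1.9\hat g\le g^*\le2.1\hat g,\qquad \hat g/\mu_1\le2\Omega_1 .$$

Before that moment g\* ≤ 2.1ĝ, which gives the third inequality in (20).

*The second phase.* Now ε = −η·**1**+ε′, where the w\*-norm of ε′ is at most 2ℓ⁻¹⁷√μ. Apply (15) to the two terms separately. Using g\* ≥ μk/ℓ, we get

$$\dot g^*\le-\eta g^*/3+4\ell^{-15}\sqrt{\mu g^*}\le-\eta g^*/4 .$$

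So g\* decreases, and the phase ends within 7/η iterations. Throughout it μ ≥ exp(−7)μ₁, and hence g\*/μ ≤ CΩ₁ ≤ Ck.

Estimate (21) thus holds with g\* in place of μΩ, and (20) is preserved as before. The final gap lies in [ĝ/3, ĝ/2]. Also w ≥ g/(Cn²) ≥ exp(−ℓ)g.

*The output.* Let d′ = w′/y² with Σwᵢ′ ≤ g. By monotonicity, (10) and statement 1) of Assertion 4,

$$\mathcal D_J(d')\le\mathcal D_J(d^*+d')\le\mathcal D_J(d^*)+6\langle\rho(d^*),d'/d^*\rangle\le Cg/\mu .$$

So ι_J(y,g) ≤ Cg/μ. Assertion 3 now gives 1+κ(x,u) ≤ C₁g/μ for an absolute constant C₁. By (4), also 1+κ(x,u) ≤ n. ∎

## 7. The Basic Theorem

The method repeats the stage, passing on the pair and the number k′.

**Theorem 1.** There are absolute constants C and ℓ₀ with the following property. Let (x⁰,u⁰) be a strictly feasible pair for (1), with gap g₀. Suppose we are given numbers ℓ and k₀ such that

$$\ell\ge\ell_0+3\ln n,\qquad x^0u^0\ge e^{-\ell}g_0,\qquad 1+\kappa(x^0,u^0)\le k_0\le n .$$

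Let gₛ and kₛ be the gap and the number received by stage s = 0, 1, …. With probability at least 1−S·exp(−ℓ), the following statements hold for all s < S:

1) gₛ/3 ≤ gₛ₊₁ ≤ gₛ/2;

2) stage s solves at most ℓ^C·√kₛ linear systems;

3) 1+κ(gₛ) ≤ kₛ ≤ C(1+κ(gₛ)+6⁻ˢk₀).

In particular, the total number of linear systems in these stages is at most

$$\ell^{C}\Big(\sqrt{k_0}+\sum_{s<S}\sqrt{1+\kappa(g_s)}\Big). \tag{22}$$

The value k₀ = 1+min{m,n−m} is always admissible.

**Proof.** Statements 1) and 2), the lower bound in 3), and the bound k₁ ≤ Ck₀ follow from Assertions 6 and 7. It remains to prove the upper bound in 3).

Fix s ≥ 1. Take a splitting (B,R,E) for a feasible pair (x̄,ū) with gap at most gₛ. Let κ̄ be its value at level gₛ, and let Λ ≥ 1. A superscript B marks quantities defined by the set B.

Consider a center from stage s−1 or stage s whose gap is at most 3gₛ. Let J and μ be its set and parameter, and let Θ\* be the scaling determined by d\*. Write (y,z) and (ȳ,z̄) for the variables of the center and of (x̄,ū) with respect to B. By (2), ⟨z,ȳ⟩ ≤ 4gₛ.

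Put t = min{1, Λy/ȳ}, with tᵢ = 1 when ȳᵢ = 0. Define a scaling Θ′ by multiplying the vector d^B of Θ\* by t. The new vector is at most 2tz/y. So Assertion 3 gives

$$\mathcal D_B[\Theta']\le2\operatorname{rank}R+2\Lambda\gamma_2(E)\langle z,\bar y\rangle\le8\Lambda\bar\kappa .$$

With respect to J, passing from Θ\* to Θ′ multiplies each dᵢ\* by tᵢ or by 1/tᵢ. In both cases ψ of this factor is at most ȳᵢ/(Λyᵢ). Since ρ(d\*) ≤ yz/μ, the right side of (10) is at most 24gₛ/(Λμ).

The ℓ₁ change of τ does not depend on the set that defines τ. Using Assertion 1 as well, we obtain

$$\mathcal D_J[\Theta^*]\le|J\triangle B|+Q,\qquad \sum_i\tau_i^B[\Theta^*]\le Q,\qquad Q=C\Big(\Lambda\bar\kappa+\frac{g_s}{\Lambda\mu}\Big). \tag{23}$$

First apply (23) to the last center of stage s−1. There gₛ/μ ≤ Ckₛ, by the definition of kₛ and because gₛ/μ ≤ Cn.

Let ζ be the ratio of the output vector z to z\*, with respect to the set of that stage. By Assertion 4, the output scaling XU⁻¹ differs from Θ\* by the factors (1+O(1/ℓ))ζ. We have ψ(ζ) ≤ 1/ℓ+Cℓφ(ζ) and ⟨ρ(d\*),φ(ζ)⟩ ≤ δ². So (10) shows that the two vectors τ differ by at most Ckₛ/ℓ in ℓ₁.

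Let Jₛ be the set chosen at stage s. Every i ∈ Jₛ△B has τᵢ^B ≥ 1/3 at the output scaling. Hence

$$|J_s\triangle B|\le C\Lambda\bar\kappa+C(\Lambda^{-1}+\ell^{-1})k_s. \tag{24}$$

Next apply (23) at the end of the first phase of stage s. With (19) and gₛ/μ₁ ≤ 2Ω₁, it gives

$$\Omega_1\le|J_s\triangle B|+C\Lambda\bar\kappa+C\Omega_1/\Lambda+C(1+k_s/\ell).$$

Recall that kₛ₊₁ ≤ CΩ₁. Take Λ and ℓ₀ to be sufficiently large absolute constants, and pass to the infimum over splittings. We obtain

$$k_{s+1}\le k_s/6+C(1+\kappa(g_s)).$$

By (4) and statement 1), κ(gₛ₋ⱼ) ≤ 3ʲκ(gₛ). Summing the recursion proves 3), and (22) follows. ∎

**Remark 1.** Apart from the linear systems, each Newton step needs ℓ^C products with A or Aᵀ and ℓ^C vector operations. If the matrices AΘAᵀ are inverted, then ρ̄ and the diagonal of P can be computed exactly, and the method becomes deterministic.

## 8. Condition Numbers and the "Hot Start"

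Let (1) be nondegenerate, so that it has an optimal basis B with x\*_B > 0 and u\*_N > 0. In this section a star denotes the optimal solution. We call

$$G=(X_B^*)^{-1}A_B^{-1}A_N(U_N^*)^{-1}$$

the *condition matrix*. It combines the two scaled tableaus that enter the condition numbers in [2]. Let σ₁ ≥ σ₂ ≥ … be its singular values, and put ln⁺t = max{0, ln t}.

**Theorem 2.** Let (1) be nondegenerate and let the assumptions of Theorem 1 hold. There is

$$S=O\big(1+\ln k_0+\ln^+(g_0\gamma_2(G))\big)$$

such that, with probability at least 1−(S+1)exp(−ℓ), the set J chosen at stage S is the optimal basis. The number of linear systems up to that moment is at most

$$\ell^C\Big(\sqrt{k_0}+\min\Big\{\sqrt{g_0\gamma_2(G)},\ \sum_j\frac1{\sqrt j}\ln^+\frac{2g_0\sigma_j}{j}\Big\}\Big).$$

If x⁰ ≥ x\*/Λ and u⁰ ≥ u\*/Λ, then k₀ = min{n, 1+Λ²g₀γ₂(G)} is admissible.

**Proof.** The optimal pair has the splitting R = 0, E = G. Moving the j leading singular terms of G into R gives further splittings. Hence

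$$\kappa(g)\le g\gamma_2(G),\qquad \kappa(g)\le j+g\sigma_{j+1}.$$

Once 6⁻ˢk₀ ≤ 1 and gₛγ₂(G) ≤ 1, the number kₛ is bounded by an absolute constant. Apply (24) with κ̄ = gₛγ₂(G) and a large constant in place of Λ. It gives |Jₛ△B| < 1 as soon as gₛγ₂(G) is below a small absolute constant. This determines S.

The first bound follows from (22) by summing a geometric series.

For the second, let j(g) be the number of indices j with gσⱼ > j. Then κ(g) ≤ 2j(g)+1, and √j(g) is at most the sum of j^(−1/2) over those indices. Each index j is counted in at most C·ln⁺(2g₀σⱼ/j) stages.

The last statement follows by rescaling the rows and columns of G. ∎

The estimate in [2] charges √n for the whole logarithm of the condition number. In Theorem 2, an isolated large singular value is charged only a polylogarithmic factor.

**Theorem 3.** Let A be an integer matrix whose m×m minors are at most Δ in absolute value. Let B be an optimal basis for which at most r components of (x\*_B, u\*_N) are smaller than t > 0. Then

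$$\kappa(g)\le r+C\big(1+\ln\Delta+g\,t^{-2}\ln n\big).$$

In particular, suppose that A is totally unimodular, p and q are integer, and (1) is nondegenerate. Consider a start as in Theorem 1 with x⁰ ≥ x\*/Λ and u⁰ ≥ u\*/Λ, where Λ ≥ 1 is given. The optimal basis is then found with ℓ^C·Λ√(1+g₀) linear systems, with the probability stated in Theorem 2.

**Proof.** All minors of T = A_B⁻¹A_N are at most Δ in absolute value. Let Σdᵢ ≤ h and Z = D_B^(1/2)TD_N^(1/2). The Cauchy–Binet formula gives

$$\det(I+s^{-2}Z^TZ)\le\Delta^2\prod_i(1+d_i/s)\le\Delta^2e^{h/s}.$$

So Z has at most C(ln Δ+h/s) singular values above s. Integrating this bound over s ∈ [1/n,1] gives

$$\mathcal D_B(d)\le C(1+\ln\Delta+h\ln n).$$

Apply statement 2) of Assertion 3 with y = t·**1**, so that h = g/t². Move the rows and columns of the r small components into R, and rescale the others. This gives a splitting for the optimal pair with the stated value.

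In the totally unimodular case take Δ = t = 1 and r = 0. Rescaling the splitting shows that k₀ = min{n, CΛ²(1+g₀ ln n)} is admissible. Since γ₂(G) ≤ √n, the claim follows from (22) and the bound on S in Theorem 2. ∎

The next result needs neither nondegeneracy nor a given starting point.

**Theorem 4.** Consider a zero-sum game with an m₁×m₂ payoff matrix Q whose entries lie in [−1,1]. Let n = m₁+m₂, let 0 < ε < 1, and let a number Γ ≥ max{1, γ₂(Q)} be given. With probability at least 1−1/n, one can find mixed strategies with duality gap at most ε by solving

$$\sqrt{\Gamma/\varepsilon}\ \cdot\ \ln^{C}(n/\varepsilon)$$

linear systems.

**Proof.** Let T be Q with 2 added to every entry, so that γ₂(T) ≤ 3Γ. Consider the LP

$$\min\{-\langle\mathbf 1,x_N\rangle \mid x_B+Tx_N=\mathbf 1,\ x\ge0\}.$$

Its dual slacks satisfy u_N = Tᵀu_B−**1**. At the optimum, ⟨**1**,x_N⟩ = ⟨**1**,u_B⟩ ∈ [1/3,1].

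For g ≤ 2, multiply an optimal x_N by 1−g/2 and an optimal u_B by 1+g/2. The resulting pair is feasible and has gap at most g. It also has x_B ≥ g/2 and u_N ≥ g/2. Hence κ(g) ≤ 12Γ/g.

Start from x_N = **1**/(6m₂) and u_B = 2·**1**/m₁. Then x_B ≥ 1/2, u_N ≥ 1 and g₀ < 2. So k₀ = min{n, 1+12Γ} is admissible, and we may take ℓ = O(ln(n/ε)).

Stop at the first gap below ε/18. The sum in (22) is then O(√(Γ/ε)). The normalized vectors x_N and u_B are strategies with duality gap at most

$$\frac1{\langle\mathbf 1,x_N\rangle}-\frac1{\langle\mathbf 1,u_B\rangle}\le18g\le\varepsilon.\qquad∎$$

For example, one can take Γ = √s when every column of Q has at most s nonzero entries.

**Remark 2.** For a degenerate problem, let f be the sum of the dimensions of the two optimal faces. Take a strictly complementary optimal pair, and a basis containing a maximal independent subset of the support of x\*. Exactly f components of (x\*_B, u\*_N) vanish. Moving their rows and columns into R gives κ(g) ≤ f+O(g). So a halving eventually costs ℓ^C·√(1+f) systems.

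## 9. Concluding Remarks

Theorem 1 bounds the cost of a halving by the square root of the local dimension κ(g). The rank and the "hot start" give the two extreme cases of this one estimate. By statement 3) of the theorem, the number kₛ reports where the process stands between them.

The result has several limits. The function κ(g) can be of the order of the rank, so the worst-case bound for general LP is not improved. The one-time cost depends on κ(x⁰,u⁰), which can be much larger than κ(g₀) for a badly placed start. We count linear systems and do not improve the best sequential running time for dense LP [20]. The exponent of ℓ is large, and we have not analyzed rounding errors. Finally, the method shares with [2] the idea of updating the weights of the logarithms, but it is a different method, and we make no claim about the Modified Barrier method itself.

We do not know whether the term gγ₂(E) in the definition of κ can be replaced by (g·max|Eᵢⱼ|)².

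## References

1. Renegar, J., "A polynomial-time algorithm, based on Newton's method, for linear programming", *Mathematical Programming* 40 (1988), 59–93.
2. Polyak, R., "Modified Barrier Functions in Linear Programming", Research Report, IBM T.J. Watson Research Center (1992).
3. Ye, Y., "On the finite convergence of interior-point algorithms for linear programming", *Mathematical Programming* 57 (1992), 325–335.
4. Ye, Y., Güler, O., Tapia, R.A., Zhang, Y., "A quadratically convergent O(√n L)-iteration algorithm for linear programming", *Mathematical Programming* 59 (1993), 151–162.
5. Yildirim, E.A., Wright, S.J., "Warm-start strategies in interior-point methods for linear programming", *SIAM J. Optimization* 12 (2002), 782–810.
6. Lee, Y.T., Sidford, A., "Solving linear programs with Õ(√rank) linear system solves", arXiv:1910.08033.
7. Vaidya, P.M., "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming* 73 (1996), 291–341.
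8. Vavasis, S.A., Ye, Y., "A primal-dual interior point method whose running time depends only on the constraint matrix", *Mathematical Programming* 74 (1996), 79–120.
9. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A., "Interior point methods are not worse than Simplex", arXiv:2206.08810.
10. Nemirovski, A., "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM J. Optimization* 15 (2004), 229–251.
11. Karmarkar, I., O'Carroll, L., Sidford, A., "Solving matrix games with near-optimal matvec complexity", preprint (2026).
12. van den Brand, J., Lee, Y.T., Sidford, A., Song, Z., "Solving tall dense linear programs in nearly linear time", *Proc. STOC* (2020).
13. Spielman, D.A., Srivastava, N., "Graph sparsification by effective resistances", *SIAM J. Computing* 40 (2011), 1913–1926.
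14. Lee, Y.T., Sidford, A., Wong, S.C., "A faster cutting plane method and its implications for combinatorial and convex optimization", *Proc. FOCS* (2015).
15. Yu, Y., "Monotonic convergence of a general algorithm for computing optimal designs", *Annals of Statistics* 38 (2010), 1593–1606.
16. Matoušek, J., Nikolov, A., Talwar, K., "Factorization norms and hereditary discrepancy", *International Mathematics Research Notices* (2020), 751–780.
17. Kojima, M., Megiddo, N., Noma, T., Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer (1991).
18. Trefethen, L.N., Weideman, J.A.C., "The exponentially convergent trapezoidal rule", *SIAM Review* 56 (2014), 385–458.
19. Dasgupta, S., Gupta, A., "An elementary proof of a theorem of Johnson and Lindenstrauss", *Random Structures and Algorithms* 22 (2003), 60–65.
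20. Jiang, S., Kyng, R., Zöcklein, G., "Solving linear programs in truly matrix multiplication time", arXiv:2612.24403.
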